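\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}

\title{\LARGE\bf A Block-Wise Penalized Method with Matching Lower Bounds on the Number of Rounds in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed learning splits an i.i.d.\ sample among agents and seeks the accuracy of the pooled estimator in few communication rounds. One round of averaging can suffice for regular unconstrained problems, but it fails under active constraints. We determine what any protocol can achieve in a fixed number $R$ of rounds. Suppose that $m$ agents hold $n$ samples each, the server holds $n_0\le n$ samples, and messages have length nearly linear in the dimension. For well-conditioned convex losses with a Lipschitz population Hessian and a convex constraint, the minimax mean squared error in high dimension is of order $\frac1{mn}+\frac1{(n_0+1)n^R}$. The rate is attained by a method in which agents enforce feasibility locally on one block of a two-block message and the server averages the blocks separately. The lower bound allows arbitrary local computation and uses quadratic losses over a polyhedral cone. Replacing the cone by its squared-distance penalty extends the bound to unconstrained smooth strongly convex learning. There it shows that, when $n_0=n$, the known surrogate-loss iteration uses the optimal number of rounds.
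\end{abstract}

\section{INTRODUCTION}

\noindent Distributed learning divides a data set among agents and asks for the accuracy of the pooled estimator at a small communication cost~\cite{zdw,ss}. When a vector can be sent cheaply, the main cost is the number of rounds. For regular unconstrained problems, one round of averaging can be enough, because the local errors are nearly linear in the data and cancel. An active constraint destroys this linearity, and so does a discontinuous Hessian. Iterative methods still apply, and they take about $\log m/\log n$ rounds for $m$ agents with $n$ samples each. We ask whether these rounds are necessary when the data are i.i.d.\ and the agents may compute and send whatever they like. We study this question for the problem
\begin{align}
\min_{x\in X}\quad f(x)\triangleq\E_{\xi\sim\mathcal D}[\tilde f(x,\xi)],\tag{C-DL}\label{prob}
\end{align}
where $X\subseteq\RR^d$ is a known closed convex set and $\mathcal D$ is unknown. The server holds $n_0$ further samples. The case $n_0=0$ describes a coordinator without data, and $n_0=n$ describes a server that is itself one of the machines.

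We take our penalty from a method of Ebrahimi, Burbano, and Yousefian~\cite{eby} for personalized federated learning. They use a multi-block vector, let each squared-distance penalty act locally on a single block, and average the blocks separately. A similar structure appears twice here. In our method, each agent sends a model block, which is subject to the penalty, and a gradient block, which is not. The agents use different models, yet the averaged gradient is correct for the averaged model up to a second-order bias. In our lower bound, every block has its own constraint or penalty, and the blocks are coupled quadratically. The solution in one block then selects the part of the data that matters for the next block, and each selection costs a round.

\textbf{Related Work.} One-shot averaging has mean squared error $\mathcal O(\frac1{mn}+\frac1{n^2})$, and bias correction improves the last term to $n^{-3}$~\cite{zdw}; see also~\cite{hh} for a one-step refinement. These results require an interior solution and higher-order smoothness. Averaging is especially effective for unconstrained least squares~\cite{jain}, and~\cite{dng} studies it for affine variational inequalities. It can fail without such regularity~\cite{dane}, and its difficulty with constraints is discussed in~\cite{yzr}.

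Surrogate-loss methods~\cite{dane,jly,wksz,fgw} correct a local loss by the pooled gradient at a common point. On well-conditioned problems, a surrogate built from $n$ samples reduces the squared error by a factor of order $1/n$ per iteration. An iteration takes one round if the server's sample is used as the surrogate, and two if the agents' samples are used. Our local subproblem is taken from these methods.

The question of how many rounds statistically optimal learning requires goes back at least to~\cite{ss}. The multi-round lower bounds of~\cite{as} restrict the local computations, and their local functions are not i.i.d.\ samples. Those of~\cite{wbss} restrict the agents to a stochastic gradient oracle. Bit lower bounds such as~\cite{bgmnw} concern budgets below one accurate vector per agent. The information-theoretic bound of~\cite{ssg} treats one round and losses without a Lipschitz Hessian. To our knowledge, matching multi-round bounds for i.i.d.\ data and unrestricted local computation were not known. Our proof combines pointer chasing~\cite{nw} with the product structure of transcripts given the hidden parameter, as used in~\cite{bgmnw}.

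\textbf{Contributions.} We establish the following results.
\begin{itemize}
\item[-] We give a method with mean squared error $\mathcal O(\frac1{mn}+\frac1{(n_0+1)n^R})$ after $R$ rounds. The constant does not depend on $d$ or $X$, and no constraint qualification is needed. For $n_0=n$ this is the order of the surrogate-loss iteration. The improvement is that every round gains a factor $n$ even when the server has little or no data.
\item[-] We prove a matching lower bound for all protocols in high dimension, using quadratic losses and a polyhedral cone.
\item[-] We transfer the lower bound, through the penalty, to unconstrained smooth strongly convex learning, where it is tight for $n_0=n$.
\end{itemize}

\textbf{Notation.} We write $[m]\triangleq\{1,\ldots,m\}$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|Z\|_p\triangleq(\E\|Z\|^p)^{1/p}$. The projection onto $X$ is $\Pi_X$, and $\TV$ is the total variation distance. We set $h_\rho\triangleq\frac\rho2\dist^2(\cdot,X)$ and let $h_\infty$ be the indicator function of $X$. The solution of~\eqref{prob} is $x^*$, and
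\[
G\triangleq\|\nabla f(x^*)\|,\qquad \sigma\triangleq\frac1{\sqrt{mn}},\qquad \Psi\triangleq\frac1{mn}+\frac1{(n_0+1)n^R}.
\]

\section{Proposed Algorithm}

Algorithm~\ref{alg} states the method. Each agent forms $2R$ disjoint batches of $H\triangleq\lfloor n/(2R)\rfloor$ samples. Their empirical losses are denoted by $f_{i,t}$ and $f'_{i,t}$ for $t\in[R]$, and the server's empirical loss is $f_0$. The sign $\approx$ denotes a deterministic rounding with error at most $\sigma$.

In round $t$, agent $i$ computes its own model $z_{i,t}$ and evaluates a gradient there at once. It does not wait for the agents to agree on a common model, which saves one round per iteration.

\begin{algorithm}
\caption{Locally Penalized Block Averaging}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} number of rounds $R$ and penalty parameter $\rho\in(0,\infty]$.
\For{$t=1,\ldots,R$}
\ForAll{$i\in[m]$ \textbf{in parallel}}
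\State Set $l_{i,t}:=0$ if $t=1$, and $l_{i,t}:=\bar g_{t-1}-\nabla f_{i,t}(\bar z_{t-1})$ otherwise.
\State Model block: $z_{i,t}\approx\operatorname*{argmin}_{z}\{f_{i,t}(z)+\langle l_{i,t},z\rangle+h_\rho(z)\}$.
\State Gradient block: $g_{i,t}\approx\nabla f'_{i,t}(z_{i,t})$. Send $(z_{i,t},g_{i,t})$.
\EndFor
\State The server forms $\bar z_t:=\frac1m\sum_iz_{i,t}$ and $\bar g_t:=\frac1m\sum_ig_{i,t}$, and broadcasts them if $t<R$.
\EndFor
\State \textbf{Output:} $\hat x:=\operatorname*{argmin}_{x\in X}\{f_0(x)+\langle\bar g_R-\nabla f_0(\bar z_R),x\rangle\}$, or $\hat x:=\Pi_X[\bar z_R]$ if $n_0=0$.
\end{algorithmic}
\end{algorithm}

For $n_0=n$ we also consider the \emph{common-model variant}. In each round, the server computes the model block from a fresh batch of $H$ of its own samples and broadcasts it, and all agents adopt it. The remaining samples of the server, at least $n/2$ of them, define $f_0$. This is the iteration of~\cite{jly,wksz} with sample splitting.

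\noindent\textbf{History of the method.} Let $\mathcal F_t$ be generated by all batches used in rounds $1,\ldots,t$. The batches of round $t+1$ are independent of $\mathcal F_t$. The gradient batches of a round are also independent of the model blocks of that round.

\section{Methodology}\label{sec:meth}

This section defines the protocols and constructs the multi-block instances used in the lower bounds.

\textbf{Protocols.} Every party observes its sampled loss functions in full. In each of $R$ rounds, all agents simultaneously send $b$ bits each. A message may be any measurable function of the sender's samples, the server's samples, all messages of earlier rounds, and a shared random seed. Thus broadcasts by the server are free and unlimited. The output $\hat x$ is a function of the server's samples, the messages, and the seed.

\textbf{Blocks.} Let $N$ be the largest even integer with $7N^{2^R-1}\le d$. For $t\in[R]$, define
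\begin{gather*}
N_t\triangleq N^{2^{R-t}},\qquad P\triangleq N_1\cdots N_R=N^{2^R-1},\qquad r\triangleq\lceil16\ln N_1\rceil,\\
\alpha\triangleq\frac1{12R\,2^R},\qquad \theta\triangleq\frac{\alpha}{32\sqrt n},\qquad k\triangleq\Big\lceil\sqrt{\tfrac{n}{n_0+1}}\Big\rceil,\qquad\gamma\triangleq\frac1{55}.
\end{gather*}
We take $d$ large enough, depending on $R$ only, that $r+1\le N$ and $d\le10P\le N^{2^R}$.

For each $t\in[R]$, fix unit vectors $\phi_{t,1},\ldots,\phi_{t,N_t}\in\RR^r$ that form a set closed under negation and have pairwise inner products at most $1/2$. To see that they exist, draw $N_t/2$ uniform vectors from $\{\pm r^{-1/2}\}^r$ and add their negatives. By Hoeffding's inequality, this fails with probability at most $\frac14N_t^2e^{-r/8}<1$.

Consider a tree with levels $1,\ldots,R+1$ in which every node of level $t\le R$ has $N_t$ children. It has $P$ leaves. Each node $\beta$ carries a block $x_\beta=(x^1_\beta,x^2_\beta,x^3_\beta)$ with its own constraint.
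\begin{itemize}
\item[-] At level $t\le R$, the block lies in $\RR^r\times\RR\times\RR^{N_t}$. It is constrained to the cone generated by $q_{t,a}\triangleq(\phi_{t,a},1,\mathbf e_a)$, $a\in[N_t]$, where $\mathbf e_a$ is the $a$-th basis vector.
\item[-] At a leaf, the block lies in $\RR^3$ and is constrained to the line spanned by $(1,1,1)$.
\end{itemize}
The blocks use at most $2\sum_{t\le R}N_1\cdots N_t+3P\le7P$ coordinates, and the other coordinates are left free. The product of all these sets is a polyhedral cone $K\subset\RR^d$ that depends only on $d$ and $R$.

\textbf{Hidden labels.} The root has one \emph{cell}. A node $\beta$ of level $t+1$ has the cells $(\beta,a)$, $a\in[N_t]$. Let $E_t$ be the set of cells of level $t$. Since $N_{t+1}\cdots N_R=N_t/N$, we have
\begin{align}
|E_{t+1}|=(N_1\cdots N_t)N_t=PN,\qquad t\in[R].\label{cells}
\end{align}
Each cell $e$ has a label $\pi_e$ and a signal $s_e$. For $e\in E_t$ with $t\le R$, the label lies in $[N_t]$ and $s_e\triangleq\theta\phi_{t,\pi_e}$. For $e\in E_{R+1}$, the label lies in $\{\pm\frac12,\ldots,\pm(k-\frac12)\}$ and $s_e\triangleq\theta\pi_e$. As $k\le2\sqrt n$, all signals have norm at most one.

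Every node has one \emph{active} cell. For the root it is the root cell. For a child $\beta$ of $\tau$ it is $e(\beta)\triangleq(\beta,\pi_{e(\tau)})$.

\textbf{Losses.} Let $u=(u_e)$ be an array of the same shape as $s$. For a node $\tau$ of level $t\le R$, let $U_\tau(u)$ be the matrix with blocks $u_{(\beta,a)}/\sqrt{N_t}$, whose block rows are the children $\beta$ of $\tau$ and whose columns are $a\in[N_t]$. Define an affine map $Y_u:\RR^d\to\RR^d$ by
\[
Y_u(x)^1_{\rm root}\triangleq\gamma u_{\rm root},\qquad
\big(Y_u(x)^1_\beta\big)_{\beta\text{ child of }\tau}\triangleq\gamma\,U_\tau(u)\,x^3_\tau,
\]
with all other coordinates zero. Its linear part $W_u$ has norm $\gamma\max_\tau\|U_\tau(u)\|$.

A \emph{noise array} $\zeta$ has independent centered Gaussian entries, with covariance $I_r/r$ at levels $t\le R$ and variance $1$ at level $R+1$. It is \emph{admissible} if $\|\zeta_{\rm root}\|\le3$ and $\|U_\tau(\zeta)\|\le3$ for all $\tau$. The labels $\pi$ are admissible if $\|U_\tau(s)\|\le8$ for all $\tau$.

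Given admissible labels, a sample is $\xi=(u,u')=(s+\zeta,s+\zeta')$, where $\zeta,\zeta'$ are independent noise arrays conditioned to be admissible. For $\omega\in\{\frac12,1\}$, put $\kappa\triangleq1-\frac{2\omega}3$ and
\[
\ell(x,\xi)\triangleq\tfrac12\|x\|^2-\langle x,Y_u(x)\rangle+\tfrac\kappa2\langle Y_u(x),Y_{u'}(x)\rangle .
\]
The \emph{constrained instance} has $\omega=1$, $\tilde f=\ell$, and $X=K$. The \emph{penalized instance} has $\omega=\frac12$, $\tilde f=\ell+\frac12\dist^2(\cdot,K)$, and $X=\RR^d$.

\section{Main Results}

We first list the assumptions and then state the main theorem.

\begin{assumption}\em\label{a1}
The set $X$ is nonempty, closed, and convex. Every $\tilde f(\cdot,\xi)$ is $\mu$-strongly convex and $L$-smooth on $\RR^d$.
\end{assumption}
\begin{assumption}\em\label{a2}
Almost surely, $\|\nabla\tilde f(x^*,\xi)-\nabla f(x^*)\|\le\nu$.
\end{assumption}
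\begin{assumption}\em\label{a3}
The function $f$ has an $M$-Lipschitz Hessian.
\end{assumption}

Let $\mathcal C_1(X)$ be the class of instances that satisfy Assumptions~\ref{a1} and~\ref{a2} with $\mu=\frac12$, $L=3$, $\nu=1$, and that have $\|x^*\|\le1$ and $G\le1$. Let $\mathcal C_2(X)$ be the subclass that also satisfies Assumption~\ref{a3} with $M=1$. For a class $\mathcal C$, let $\mathcal R(\mathcal C)$ be the infimum over protocols of $\sup_{\mathcal C}\E\|\hat x-x^*\|^2$.

\begin{theorem}\em\label{main}
For every $R\ge1$ there are positive constants $c,C,d_0$, depending only on $R$, such that the following hold for all $m\ge1$, $n\ge2R$, and $0\le n_0\le n$.

\noindent(i) {\bf[Upper Bound]} Let $b\ge Cd\log(mn)$. For every $d$ and every nonempty closed convex $X\subseteq\RR^d$, Algorithm~\ref{alg} with $\rho\ge\sqrt{mn}$ gives
\[
\mathcal R(\mathcal C_2(X))\le C\Big(\frac1{mn}+\frac1{(n_0+1)n^R}\Big).
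\]
If $n_0=n$, the common-model variant gives the same bound for $\mathcal C_1(X)$.

\noindent(ii) {\bf[Lower Bound with Constraints]} Let $d\ge d_0$ and $\max\{m,n,b/d\}\le d^{\alpha}$, where $\alpha=1/(12R\,2^R)$. Then
\[
\mathcal R(\mathcal C_2(K))\ge c\Big(\frac1{mn}+\frac1{(n_0+1)n^R}\Big),
\]
even if the class is restricted to quadratic losses.

\noindent(iii) {\bf[Lower Bound without Constraints]} Under the conditions of (ii), the same lower bound holds for $\mathcal R(\mathcal C_1(\RR^d))$.
\end{theorem}

\begin{remark}\em
Let $m\asymp n^a$ for a fixed $a>0$, and let $d$ and $b$ satisfy the conditions of (i) and (ii). If $n_0=n$, the pooled rate $1/(mn)$ takes exactly $\lceil a\rceil$ rounds, on both $\mathcal C_2(K)$ and $\mathcal C_1(\RR^d)$. If $n_0=0$, it takes exactly $\lceil a\rceil+1$ rounds on $\mathcal C_2(K)$. For $a\le1$, one round suffices on $\mathcal C_2(K)$ exactly when $n_0$ is at least of order $m$. In particular, no fixed number of rounds works for every $a$.
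\end{remark}

\begin{remark}\em
The constraint is what makes (ii) hard. For unconstrained quadratic losses, the mean of a stochastic gradient iterate follows gradient descent, so the bias of one-shot averaging can be made exponentially small in $n$; see~\cite{jain} for least squares. Over $K$, with one round and no server data, $m$ agents achieve only the order $1/n$ of a single agent, whatever they send.
\end{remark}

\section{Convergence Analysis}

We prove the upper bound first and then the lower bounds. The first lemma controls the error of the penalty through $\|\nabla f(x^*)\|/\rho$, the quantity that also governs it in~\cite{eby}.

\begin{lemma}\em\label{pen}
Let $\varphi$ be $\mu$-strongly convex and $L$-smooth, let $\rho\in(0,\infty]$, and let $z$ minimize $\varphi+h_\rho$. Then
\[
\mu\|z-x^*\|\le\|\nabla\varphi(x^*)-\nabla f(x^*)\|+2LG/\rho .
\]
\end{lemma}
\begin{proof}
Put $\tilde z\triangleq x^*-\nabla f(x^*)/\rho$. Optimality of $x^*$ gives $\Pi_X[\tilde z]=x^*$ and $-\nabla f(x^*)\in\partial h_\rho(\tilde z)$, also when $\rho=\infty$. Hence $\nabla\varphi(\tilde z)-\nabla f(x^*)$ is a subgradient of $\varphi+h_\rho$ at $\tilde z$. Strong convexity yields $\mu\|z-\tilde z\|\le\|\nabla\varphi(x^*)-\nabla f(x^*)\|+LG/\rho$. Finally, $\|\tilde z-x^*\|=G/\rho$ and $\mu\le L$.
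\end{proof}

\begin{lemma}\em\label{avg}
Under Assumption~\ref{a3}, any points $z_1,\ldots,z_m$ with mean $\bar z$ satisfy
\[
\Big\|\tfrac1m\textstyle\sum_i\nabla f(z_i)-\nabla f(\bar z)\Big\|\le\tfrac M{2m}\sum_i\|z_i-x^*\|^2 .
\]
\end{lemma}
\begin{proof}
Expand $\nabla f$ around $\bar z$. The linear terms sum to zero, and the $i$-th remainder has norm at most $\frac M2\|z_i-\bar z\|^2$. Then use $\sum_i\|z_i-\bar z\|^2\le\sum_i\|z_i-x^*\|^2$.
\end{proof}

\begin{proposition}\em\label{upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, with $n\ge2R$, $n_0\le n$, and $\rho\ge G\sqrt{mn}$. Then Algorithm~\ref{alg} satisfies $\|z_{i,t}-x^*\|\le C$ almost surely and $\E\|\hat x-x^*\|^2\le C\Psi$, where $C$ depends only on $R,\mu,L,M,\nu$. For the common-model variant, Assumption~\ref{a3} is not needed.
\end{proposition}
\begin{proof}
Let $\delta_{i,t}\triangleq\nabla f_{i,t}-\nabla f$, and define $\delta'_{i,t}$ and $\delta_0$ in the same way. Each is an average of independent centered maps that are $2L$-Lipschitz and have norm at most $\nu$ at $x^*$. Put $v_t\triangleq\bar g_t-\nabla f(\bar z_t)$. Lemmas~\ref{pen} and~\ref{avg}, the bound $G/\rho\le\sigma$, and the rounding tolerance give
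\begin{align}
\mu\|z_{i,1}-x^*\|&\le\|\delta_{i,1}(x^*)\|+3L\sigma,\label{r1}\\
\|v_t\|&\le\big\|\tfrac1m\textstyle\sum_i\delta'_{i,t}(z_{i,t})\big\|+\tfrac M{2m}\sum_i\|z_{i,t}-x^*\|^2+\sigma,\label{r2}\\
\mu\|z_{i,t+1}-x^*\|&\le\|v_t\|+\|\delta_{i,t+1}(x^*)-\delta_{i,t+1}(\bar z_t)\|+3L\sigma.\label{r3}
\end{align}
By induction on $t$, the quantities $\|z_{i,t}-x^*\|$ and $\|v_t\|$ are almost surely bounded by a constant.

We use the following consequence of~\cite[Theorem 3.5]{pin}. The average of $J$ independent centered vectors of norm at most $B$ has $L^p$ norm at most $C_pB/\sqrt J$, in any dimension. Below, $C_p$ may also depend on $R,\mu,L,M,\nu$. Put $a_t\triangleq n^{-t/2}+\sigma$. We claim that, for all $p\ge2$ and $t\in[R]$,
\begin{align}
\|z_{i,t}-x^*\|_p\le C_pa_t,\qquad\|v_t\|_p\le C_pa_{t+1}.\label{ind}
\end{align}
The first bound holds for $t=1$ by~\eqref{r1} and $H\ge n/(4R)$. Suppose that it holds at some $t$ for all $p$. Given the model blocks of round $t$, the first term in~\eqref{r2} is the norm of an average of $mH$ independent, centered, bounded vectors. Using the hypothesis with $2p$ for the second term, we get
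\[
\|v_t\|_p\le C_p(\sigma+a_t^2)\le C_pa_{t+1},
\]
because $2t\ge t+1$. Given $\mathcal F_t$, the middle term in~\eqref{r3} is the norm of an average of $H$ independent centered vectors of norm at most $2L\|\bar z_t-x^*\|$. Its $L^p$ norm is therefore at most $C_pa_t/\sqrt n\le C_pa_{t+1}$. This proves~\eqref{ind}.

If $n_0=0$, then $\|\hat x-x^*\|_2\le\|\bar z_R-x^*\|_2\le Ca_R$. Otherwise, Lemma~\ref{pen} with $\rho=\infty$ gives $\mu\|\hat x-x^*\|\le\|v_R\|+\|\delta_0(x^*)-\delta_0(\bar z_R)\|$. Conditioning on $\mathcal F_R$, we obtain $\|\hat x-x^*\|_2\le C(a_{R+1}+a_R/\sqrt{n_0})$. Since $n_0\le n$, the square is at most $C\Psi$ in both cases.

In the common-model variant all model blocks of a round coincide, so the term containing $M$ is absent from~\eqref{r2}. The rest of the argument is unchanged.
\end{proof}

We turn to the instances of Section~\ref{sec:meth}. The next lemma shows that their solution displays the signal of the active cell of every leaf.

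\begin{lemma}\em\label{sol}
For admissible labels, the constrained instance is in $\mathcal C_2(K)$ and the penalized instance is in $\mathcal C_1(\RR^d)$. In both, every leaf $\beta$ satisfies
\[
(x^*)^1_\beta=\frac{\Gamma}{\sqrt P}\,s_{e(\beta)},\qquad\Gamma\triangleq\kappa\gamma\Big(\frac{\omega\gamma\theta}3\Big)^R .
\]
\end{lemma}
\begin{proof}
We have $\|W_u\|\le11\gamma=\frac15$, and likewise for $u'$ and $s$. The Hessian of $\ell(\cdot,\xi)$ therefore differs from the identity by at most $\frac25+\frac1{25}<\frac12$. The penalty is convex and $1$-smooth, so Assumption~\ref{a1} holds. The constrained instance is quadratic, so it satisfies Assumption~\ref{a3}.

Admissibility is symmetric in the sign of $\zeta$, so the conditioned noise is centered. Hence $\bar\ell\triangleq\E\,\ell(\cdot,\xi)$ has gradient
\begin{align}
\nabla\bar\ell(x)=x-Y_s(x)-W_s^\top\big(x-\kappa Y_s(x)\big).\label{grad}
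\end{align}
Let $h$ be the indicator of $K$ in the constrained instance and $\frac12\dist^2(\cdot,K)$ in the penalized one. In both cases $\operatorname{prox}_h(y)=(1-\omega)y+\omega\Pi_K[y]$, which acts block by block. The equation $x=\operatorname{prox}_h(Y_s(x))$ determines a point $x$ level by level, starting from the root. We compute it.

The projection of $(\phi_{t,a},0,0)$ onto the cone of level $t$ is $q_{t,a}/3$. Indeed, the difference of these two vectors is orthogonal to $q_{t,a}$, and its inner product with $q_{t,a'}$ is $(2\langle\phi_{t,a},\phi_{t,a'}\rangle-1)/3\le0$ for $a'\ne a$. Thus, for $\iota\ge0$, the proximal map sends $\iota(\phi_{t,a},0,0)$ to $\iota(\kappa\phi_{t,a},\frac\omega3,\frac\omega3\mathbf e_a)$. At a leaf it sends $(\iota,0,0)$ to $\iota(\kappa,\frac\omega3,\frac\omega3)$ for every real $\iota$.

By induction, a node $\beta$ of level $t\le R$ has $Y_s(x)^1_\beta=\iota_t\phi_{t,\pi_{e(\beta)}}$, where $\iota_1=\gamma\theta$ and $\iota_{t+1}=\omega\gamma\theta\iota_t/(3\sqrt{N_t})$. A leaf has $Y_s(x)^1_\beta=\omega\gamma\iota_Rs_{e(\beta)}/(3\sqrt{N_R})$. At every node, $x^1_\beta=\kappa Y_s(x)^1_\beta$, and at a leaf this is the stated formula.

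The map $W_s^\top$ reads only the first component of each block, so the last term of~\eqref{grad} vanishes at $x$. Therefore $-\nabla\bar\ell(x)=Y_s(x)-x\in\partial h(x)$, and $x=x^*$.

Finally, $\|x^*\|\le\|Y_s(x^*)\|\le\frac15\|x^*\|+\gamma$, so $\|x^*\|\le\frac54\gamma$. Since $\|u_{\rm root}\|,\|u'_{\rm root}\|\le4$, we have $\|\nabla\tilde f(0,\xi)\|\le5\gamma$. Hence $\|\nabla\tilde f(x^*,\xi)\|\le9\gamma<\frac12$, which gives $G\le1$ and Assumption~\ref{a2} with $\nu=1$.
\end{proof}

From now on, assume the conditions of Theorem~\ref{main}(ii) and put $\Lambda\triangleq N^{1/(12R)}$. Since $d\le10P\le N^{2^R}$, we have
\begin{align}
m,n\le\Lambda,\qquad b\le10\Lambda P.\label{size}
\end{align}
We work in the \emph{Gaussian model}, where the labels are independent and uniform and neither labels nor noise are conditioned to be admissible. The next lemma shows that this changes little.

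\begin{lemma}\em\label{adm}
In the Gaussian model, if $d_0$ is large enough, the labels and all noise arrays are admissible with probability at least $7/8$.
\end{lemma}
\begin{proof}
A standard Gaussian $p\times q$ matrix has norm above $\sqrt p+\sqrt q+y$ with probability at most $e^{-y^2/2}$~\cite[Theorem II.13]{ds}. Hence $\mathbb P(\|U_\tau(\zeta)\|>3)\le e^{-N/2}$. Gaussian concentration gives $\mathbb P(\|\zeta_{\rm root}\|>3)\le e^{-2r}\le N^{-32}$.

Fix $\tau$ of level $t$ and a unit vector $w\in\RR^{N_t}$. For a child $\beta$, let $S_\beta\triangleq\sum_aw_as_{(\beta,a)}$. The signals are independent, symmetric, and of norm at most one. With an independent standard Gaussian vector $g$, the bound $\cosh y\le e^{y^2/2}$ and Jensen's inequality give
\[
\E e^{\|S_\beta\|^2/4}=\E e^{\langle g,S_\beta\rangle/\sqrt2}\le\E e^{\frac14\sum_aw_a^2\langle g,s_{(\beta,a)}\rangle^2}\le\sqrt2 .
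\]
The $S_\beta$ are independent, so $\mathbb P(\|U_\tau(s)w\|>4)\le(\sqrt2e^{-4})^{N_t}$. A union bound over a $\frac12$-net of at most $5^{N_t}$ unit vectors gives $\mathbb P(\|U_\tau(s)\|>8)\le e^{-2N}$.

There are at most $P$ nodes $\tau$ and at most $4\Lambda^2$ noise arrays. The total failure probability is at most $Pe^{-2N}+4\Lambda^2(Pe^{-N/2}+N^{-32})$, which tends to zero as $N\to\infty$.
\end{proof}

Call two labels of a cell \emph{comparable} if the cell has level at most $R$, or if the labels differ by one.

\begin{lemma}\em\label{lr}
Let $Q$ and $Q'$ be the laws of at most $4n$ independent observations of one cell under two comparable labels. Then $Q'(dQ'/dQ>\Lambda)\le1/N$. Consequently, $\int\psi\,dQ'\le\Lambda\int\psi\,dQ+1/N$ for every measurable $\psi$ with values in $[0,1]$.
\end{lemma}
\begin{proof}
Let $\eta\triangleq1/(12R)$. Under $Q'$, the log-likelihood ratio is Gaussian with mean $\varsigma^2/2$ and variance $\varsigma^2$, where $\varsigma^2\le4nr(2\theta)^2$. Since $r\le2^{R+4}\ln N$ and $n\theta^2=\eta^22^{-2R-10}$, we have $\varsigma^2\le\frac18\eta^2\ln N$. If $\varsigma>0$, the probability of exceeding $\ln\Lambda=\eta\ln N$ is at most $\exp(-(\eta\ln N)^2/(8\varsigma^2))\le1/N$. The case $\varsigma=0$ is trivial.
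\end{proof}

We now fix the seed of a protocol. We give each party the arrays $u,u'$ of its samples, and extend the protocol arbitrarily to inputs on which it is undefined.

Let $V_{j,e}$ be the observations of cell $e$ held by party $j$, where $j=0$ is the server. Write $V_j$ for all of its observations and $V_{j,\le t}$ for those of levels at most $t$. Given $\pi$, all the $V_{j,e}$ are independent. For an agent $j$, let $Q_\pi$ be the law of $V_j$ and $Q_{\pi,e}$ the law of $V_{j,e}$.

Let $T_t$ be the transcript of the first $t$ rounds. Let $A_j^t$ be the set of inputs of agent $j$ that produce its messages in $T_t$, given $V_0$ and the earlier messages. The inputs consistent with a transcript form the product of these sets. Therefore:
\begin{itemize}
\item[-] given $(\pi,V_0)$, the transcript has probability $\prod_{j\in[m]}Q_\pi(A_j^t)$;
\item[-] given $(\pi,V_0,T_t)$, the inputs $V_j$ are independent with laws $Q_\pi(\cdot\mid A_j^t)$.
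\end{itemize}
For $0\le t\le R$ and $e\in E_{t+1}$, we measure what agent $j$ has revealed about the cell $e$ by
\[
\Delta_j^t(e)\triangleq\TV\big(\operatorname{Law}(V_{j,e}\mid\pi,V_0,V_{j,\le t},T_t),\ Q_{\pi,e}\big).
\]
The conditional law is obtained by drawing the observations of levels above $t$ according to their labels $\pi_{>t}$ and conditioning on $V_j\in A_j^t$. We set $\Delta_j^t(e)=0$ when this event is null. For $t\ge1$, the set $A_j^t$ is determined by $(V_0,V_j,T_{t-1})$. Hence
\begin{align}
\Delta_j^t(e)=\psi_j^t(e,\pi_{>t},V_0,V_j,T_{t-1})\label{dep}
\end{align}
for a function $\psi_j^t$ with values in $[0,1]$. This function involves neither the labels of level $t$ nor the other agents' messages in round $t$.

\begin{lemma}\em\label{shift}
Let $\pi$ and $\pi'$ agree outside a cell $e\in E_{t+1}$, at which their labels are comparable. Put $\lambda_j\triangleq Q_{\pi'}(A_j^t)/Q_\pi(A_j^t)$, and let $\E_\pi$ denote expectation given $\pi$. For every $J\subseteq[m]$,
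\[
\E_\pi\Big(1-\prod_{j\in J}\lambda_j\Big)_+\le\sum_{j\in[m]}\Big(\Lambda\,\E_\pi\Delta_j^t(e)+\frac1N\Big).
\]
\end{lemma}
\begin{proof}
Let $D_j(v)\triangleq Q_\pi(A_j^t\mid V_{j,e}=v)/Q_\pi(A_j^t)$. This is the density of $V_{j,e}$ given $(\pi,V_0,T_t)$ with respect to $Q_{\pi,e}$. Its numerator does not depend on $\pi_e$, so $\lambda_j=\int D_j\,dQ_{\pi',e}$. Lemma~\ref{lr} gives
\[
(1-\lambda_j)_+\le\int(1-D_j)_+\,dQ_{\pi',e}\le\Lambda\int(1-D_j)_+\,dQ_{\pi,e}+\frac1N .
\]
The last integral is the total variation distance between that conditional law and $Q_{\pi,e}$. By convexity, it is at most $\E_\pi[\Delta_j^t(e)\mid V_0,T_t]$. Now take expectations in $(1-\prod_{j\in J}\lambda_j)_+\le\sum_{j\in J}(1-\lambda_j)_+$.
\end{proof}

Let $\beta$ be a uniform leaf, independent of the labels and the data. Let $\beta_t$ be its ancestor of level $t$, with $\beta_{R+1}=\beta$, and put $e_t\triangleq e(\beta_t)$. Define $\varepsilon_t\triangleq\max_{j\in[m]}\E\Delta_j^t(e_{t+1})$, so that $\varepsilon_0=0$. The next lemma shows that $t$ rounds reveal almost nothing about a typical active cell of level $t+1$.

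\begin{lemma}\em\label{leak}
For $t\in[R]$, we have $\varepsilon_t\le2\Lambda^2(\varepsilon_{t-1}+5\sqrt{R/N})$. Hence $\varepsilon_R\le5R(2\Lambda^2)^R\sqrt{R/N}$.
\end{lemma}
\begin{proof}
Fix an agent $i$. We first bound $\Delta_i^t$ on an average cell. The observations $V_{i,e}$, $e\in E_{t+1}$, are independent given $(\pi,V_0,V_{i,\le t})$. Their conditional mutual informations with $T_t$ therefore sum to at most the entropy of $T_t$, which is at most $Rmb$. Pinsker's and Jensen's inequalities, with~\eqref{cells} and~\eqref{size}, give
\begin{align}
\frac1{|E_{t+1}|}\sum_{e\in E_{t+1}}\E\Delta_i^t(e)\le\sqrt{\frac{Rmb}{PN}}\le\Lambda\sqrt{\frac{10R}N}.\label{budget}
\end{align}

Next we compare the active cell with an average one. Draw an independent uniform $a\in[N_t]$, and let $\pi'$ be $\pi$ with the label of $e_t$ replaced by $a$. The cell $e_t$ is determined by $\beta$ and the labels of levels below $t$. Thus the pair $(\pi,\pi')$ is exchangeable given $\beta$.

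Let $Z\triangleq(V_0,V_i,T_{t-1})$, and let $p_\pi$ be its density given $\pi$. This density is the Gaussian density of $(V_0,V_i)$ times $\mathbf 1\{V_i\in A_i^{t-1}\}\prod_{j\ne i}Q_\pi(A_j^{t-1})$. Write $\psi(Z)\triangleq\psi_i^t((\beta_{t+1},a),\pi_{>t},Z)$. Since $e_{t+1}=(\beta_{t+1},\pi_{e_t})$, identity~\eqref{dep} and exchangeability give
\begin{align}
\E\Delta_i^t(e_{t+1})=\E\int\psi\,p_{\pi'}\le2\Lambda\,\E\int\psi\,p_\pi+\E\int\mathbf 1\{p_{\pi'}>2\Lambda p_\pi\}\,p_{\pi'}.\label{swap}
\end{align}
The cell $(\beta_{t+1},a)$ is uniform on $E_{t+1}$ and independent of $\pi$. So $\E\int\psi\,p_\pi$ is the left side of~\eqref{budget}.

By exchangeability again, the last term of~\eqref{swap} is the probability that $p_{\pi'}(Z)/p_\pi(Z)<1/(2\Lambda)$ when $Z$ is drawn from $p_\pi$. This ratio has two factors. The first is the likelihood ratio of $(V_{0,e_t},V_{i,e_t})$, which comprises at most $4n$ observations. By Lemma~\ref{lr}, it is below $1/\Lambda$ with probability at most $1/N$. The second is $\prod_{j\ne i}Q_{\pi'}(A_j^{t-1})/Q_\pi(A_j^{t-1})$. By Lemma~\ref{shift} at time $t-1$ and Markov's inequality, it is below $\frac12$ with probability at most $2m(\Lambda\varepsilon_{t-1}+1/N)$. Altogether,
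\[
\varepsilon_t\le2\Lambda^2\sqrt{10R/N}+\frac1N+2\Lambda\Big(\Lambda\varepsilon_{t-1}+\frac1N\Big),
\]
which implies the stated recursion. Iterating it from $\varepsilon_0=0$ gives the bound on $\varepsilon_R$.
\end{proof}

\begin{proposition}\em\label{lower}
If $d_0$ is large enough, then in the Gaussian model every estimator $\hat s$ based on $(\beta,V_0,T_R)$ satisfies $\mathbb P(|\hat s-s_{e(\beta)}|\ge k\theta/2)\ge\frac14$.
\end{proposition}
\begin{proof}
Condition on $\beta$ and on all labels except that of $e\triangleq e_{R+1}$. This last label remains uniform on its $2k$ values. Let $\mathsf P_l$ be the law of $(V_0,T_R)$ when $\pi_e=l$, and let $\E_l$ be the corresponding expectation.

The server has $2n_0$ observations of $e$, each of variance one. So the laws of $V_0$ under $l$ and $l+1$ are at total variation distance at most $\theta\sqrt{n_0}$. Given $V_0$, the likelihood ratio of the transcript is the product $\prod_j\lambda_j$ of Lemma~\ref{shift} at time $R$. Therefore
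\[
\TV(\mathsf P_l,\mathsf P_{l+1})\le\theta\sqrt{n_0}+\sum_{j\in[m]}\Big(\Lambda\,\E_l\Delta_j^R(e)+\frac1N\Big).
\]
Let $\Sigma$ be the sum of these distances over all adjacent pairs of labels. We average over the conditioning and use $k\le2\sqrt n$, $k\sqrt{n_0}\le2\sqrt n$, and~\eqref{size} to get
\[
\E\Sigma\le2k\theta\sqrt{n_0}+2km\Big(\Lambda\varepsilon_R+\frac1N\Big)\le\frac\alpha8+4\Lambda^2\Big(\Lambda\varepsilon_R+\frac1N\Big).
\]
By Lemma~\ref{leak}, the last term is at most a constant depending on $R$ times $\Lambda^{2R+3}N^{-1/2}\le N^{-1/12}$. Hence $\E\Sigma\le\frac12$ for large $d_0$.

The pairs $\{l,l+k\}$ with $l<0$ partition the labels. Within a pair, the signals differ by $k\theta$ and the laws are at distance at most $\Sigma$. The two probabilities of an error of at least $k\theta/2$ therefore sum to at least $1-\Sigma$. Averaging gives the claim.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{main}.}
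(i) Since $G\le1$, Proposition~\ref{upper} gives the error bound. Its almost sure bound, which is proved one round at a time, and $\|x^*\|\le1$ show that both blocks lie before rounding in a ball whose radius $C'$ depends only on $R$. This ball has a $\sigma$-net with at most $(1+2C'/\sigma)^d$ points. Rounding to the net takes $\mathcal O(d\log(mn))$ bits per message.

(ii) and (iii) Take any protocol, and apply Proposition~\ref{lower} to $\hat s\triangleq\sqrt P\,\hat x^1_\beta/\Gamma$ for each value of the seed. Now condition the Gaussian model on admissibility of the labels and of all noise arrays. By Lemma~\ref{adm}, the error event keeps probability at least $\frac18$. The labels and the noise arrays are independent, so the conditioned model is a mixture of the instances of Section~\ref{sec:meth}, each with i.i.d.\ samples. Under this mixture, Lemma~\ref{sol} gives
\[
\E\|\hat x-x^*\|^2\ge\Gamma^2\,\E(\hat s-s_{e(\beta)})^2\ge\frac{\Gamma^2(k\theta)^2}{32}\ge\frac{c'}{(n_0+1)n^R},
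\]
where $c'>0$ depends only on $R$.

It remains to obtain the term $1/(mn)$. Choose a unit vector $w$ on the line of a leaf, so that $\pm w\in K$. Let $\tilde f(x,\xi)=\frac12\|x-\xi w\|^2$, where $\xi\in\{\pm\frac12\}$ has mean $\pm\epsilon$ and $\epsilon\triangleq1/(8\sqrt{mn+n_0})$. These two instances belong to both classes and have $x^*=\pm\epsilon w$. The laws of the entire data have relative entropy at most $16\epsilon^2(mn+n_0)=\frac14$, and hence total variation distance at most $\frac12$. Every estimator therefore has risk at least $\epsilon^2/4\ge1/(512mn)$ on one of them. The larger of the two lower bounds is at least their average, which completes the proof.\hfill$\square$

\section{CONCLUSION}

We determined the minimax error of well-conditioned constrained distributed learning in high dimension, for every fixed number of rounds. Local feasibility corrections and block-wise averaging gain a factor $n$ in each round until the pooled rate is reached, and no protocol with messages of nearly linear length gains more. Through the squared-distance penalty, the same limit holds for unconstrained smooth strongly convex losses.

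Several questions remain. Our constants depend on $R$, and we have not determined the dependence on the condition number. The lower bounds need a dimension that is polynomial in $m$, $n$, and $b/d$, with an exponent that grows quickly with $R$. Finally, without a Lipschitz Hessian, we have matched the lower bound only when the server holds as much data as an agent.

\end{document}
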